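# Persistent and Re-entrant Self-Segregation in the Three-Group Evolutionary Minority Game with Occasional Strategy Switching

Claude

*Autonomous unpublished manuscript*

**Abstract.** Current theories of the evolutionary minority game (EMG) predict that a large population clusters around cautious behavior whenever the reward-to-fine ratio $R$ is below one, and that a single critical wealth threshold separates the phases. We prove that both predictions fail in the three-group EMG in which an agent who falls below the threshold $d$ moves to each neighboring group with probability $\mu$. With reflecting boundaries and $\mu\le 1/30$, every $0<R<1/2$ has an interval of thresholds, with $|d|<1$, on which the population self-segregates for all large numbers of agents $N$. For $R\le 1/10$ it suffices that $\mu\le 1/5$. With reflecting or periodic boundaries, $0<R\le 1/20$, $\mu$ small enough and then $N$ large enough, the phase changes at least $1/R-3$ times as $|d|$ increases. These results concern infinite-time averages at finite $N$, from every initial state. The market locks the extreme agents into long lives, an effect that a comparison of average payoffs does not detect.

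---

Traders, commuters and foraging animals all do best when they avoid the choice that most others make. The minority game [1] reduces this competition to a repeated binary decision, and its evolutionary version [2] lets unsuccessful agents revise their behavior. A basic question about such a population is whether selection drives it towards opposing fixed choices or towards hedging. One would like the answer to follow from a few coarse quantities, such as the size of the population and its rate of adaptation. Here we construct examples that limit any answer of this kind.

We study the three-group EMG of Chen, Wang and Yuan [3]. Each of $N$ agents ($N$ odd) follows a common basic strategy with probability $p=0$, $1/2$ or $1$, independently in every round, and otherwise does the opposite. We call these Groups $-$, $m$ and $+$. Groups $\pm$ are extreme and Group $m$ is cautious. Agents in the minority gain $R\in(0,1)$, and the others lose $1$. An agent *fails* when its wealth drops strictly below $d=-D<0$. Its wealth is then reset to zero, and it moves to each neighboring group with probability $\mu\in(0,1/3]$, staying where it is otherwise.

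As for continuous $p$ [4], there are two boundary conditions. With *reflecting* boundaries the only neighbor of an extreme group is Group $m$. With *periodic* boundaries all groups are neighbors, so a failing agent redraws its group uniformly with probability $3\mu$.

Let $N_m(t)$ be the number of cautious agents after round $t$. We write $F_N$ for any limit point, from any initial state, of
$$\frac1{NT}\sum_{t=1}^T \mathbb E\,N_m(t)\qquad(T\to\infty).$$
Following Ref. [3], we put the phase boundary at equal group sizes. The game is *self-segregated* if all such $F_N$ are below $1/3$, and *clustered* if all are above $1/3$.

Self-segregation was found at $R=1$ by Johnson et al. [2] and attributed to market impact [5]. Hod and Nakar observed clustering for $R<1$, together with temporal oscillations [6,7]. Hod modeled wealth as a random walk with an imposed period-two bias, which places the transition at $R=1$ when $N\to\infty$ [8]. Chen, Wang and Yuan balanced market impact against market inefficiency and obtained
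$$N_c=\left[\frac{|d|}{A(1-R)}\right]^2 \tag{1}$$
for the population above which agents cluster [3]. They later corrected the factor $A$ for intermittent switching in the three-group game [9]. Simulations show that the distribution of $p$ is sensitive to the updating rule [4,10], and Ref. [3] treats weaker mutation as a shift of the critical point. In that theory every positive switching rate gives a finite $N_c$, and $|d|$ has one critical value. These conclusions rest on approximations and simulations.

We first state our results. Let $L$ be the number of rounds until failure for an agent who starts at zero wealth and wins each round independently with probability $1/2$. Put $q_\ell=\mathbb P(L=\ell)$ and $\tau_m=\mathbb EL$.

**Theorem 1.** *Take reflecting boundaries, $\mu\le1/5$, $0<R<1/2$ and $1-R\le D<\min(1,2-3R)$. As $N\to\infty$, uniformly in the initial state,*
$$\frac{\tau_m}{\tau_m+8-3\mu}-o(1)\le F_N\le\frac{\tau_m}{\tau_m+8-6\mu}+o(1), \tag{2}$$
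*where $3\le\tau_m<\min\{3.9,\,3/(1-R)\}$. In particular, if $\mu\le1/30$ or $R\le1/10$, the game is self-segregated for all large $N$.*

**Theorem 2.** *Take either boundary condition and an integer $K\ge1$.*

*(a) If $K-1<D<K(1-2R)$, then for every $\mu\le1/3$ the game is clustered for all large $N$.*

*(b) If $R\le1/20$, $K\le1/R-3$ and $K(1-R)\le D<K(1-R)+R$, then for every sufficiently small $\mu$ the game is self-segregated for all large $N$.*

By Theorem 1, no finite expression for $N_c$ can hold throughout this family of games. The effect is not small: as $R,\mu\to0$, the cautious fraction in (2) tends to $3/11$.

The windows in Theorem 2 interlace for $K<1/(2R)$. Given $R\le1/20$, choose one threshold in each of them. For small $\mu$ and then large $N$, the phase changes at least $1/R-3$ times along this list. For example, at $R=0.05$ the game clusters at $D=0.5,\,1.5,\,2.5$ and self-segregates at $D=0.97,\,1.92,\,2.87$. Thus no bound on the number of transitions holds uniformly in the parameters.

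The intuition is that the size of a group reflects the time its members take to fail, as in Refs. [2,5]. This time depends on the average loss per round, but also on how far below the threshold an agent lands. Take $R$ small and $D=1-R$. An agent then fails at once if it loses its first round, and otherwise almost always fails at its second loss. A cautious agent lasts about three rounds. In an alternating market, an extreme agent who has just failed is sure to win next, and lasts four. This advantage is independent of $N$ and survives as $\mu\to0$. The work lies in showing that the game produces such a market in the long run, whatever its initial state.

We begin the proofs with a large-$N$ limit, taken after the long-time limit. A *life* runs from one reset to the next. Round $t$ is a *plus* ($S_t=1$) if the followers of the basic strategy are the majority, and a *minus* ($S_t=-1$) otherwise. A *run* is a maximal block of equal signs. The payoff $g_t^+$ of Group $+$ is $-1$ at a plus and $R$ at a minus, and that of Group $-$ is $g_t^-=R-1-g_t^+$. Every statement below has a mirror image with the signs exchanged.

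Let $n_t^x$ be the fraction of all agents that are in Group $x$ after round $t$, and put $M_t=n_t^+-n_t^-$. Let $e_t^x$ and $b_t^x$ be the fractions that end and begin a life in Group $x$ at the close of round $t$. Write $y_+=\max(y,0)$ and define
$$\alpha_t^\pm=(\alpha_{t-1}^\pm+g_t^\pm)_+,$$
starting from a bound $\alpha_0\ge0$ on the initial wealths. No member of Group $\pm$ has wealth above $\alpha_t^\pm$. A similar recursion describes the wealth gap in Ref. [9].

Take any sequence $N\to\infty$, with any initial states, along which $F_N\to F$. Choose $T_N$ so that $(1+\alpha_0)/T_N\to0$ and the average over $T_N$ rounds is within $1/N$ of $F_N$. Move the origin of time to a uniformly random round in $[1,T_N]$. If we allow $\alpha^\pm=\infty$, all the variables lie in compact sets. A subsequence therefore converges in law to a stationary process indexed by $\mathbb Z$, with $\mathbb En_t^m=F$. We call this process a *flow*. It suffices to bound $F$ for every flow.

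Statements about flows hold almost surely. We often use the facts that a monotone stationary sequence is constant, and that an event which occurs in a stationary sequence recurs with positive frequency.

The coin tosses and switches in one round fluctuate by $O(\sqrt N)$. Hence a flow satisfies $n_t^x=n_{t-1}^x+b_t^x-e_t^x$ and
$$b_t^\pm=(1-\theta)e_t^\pm+c_t,\qquad b_t^m=(1-2\mu)e_t^m+\mu(e_t^++e_t^-), \tag{3}$$
$$M_t-M_{t-1}=\theta(e_t^--e_t^+),\qquad S_{t+1}M_t\ge0. \tag{4}$$
For reflecting boundaries $\theta=\mu$ and $c_t=\mu e_t^m$. For periodic ones $\theta=3\mu$ and $c_t=\mu(e_t^++e_t^m+e_t^-)$. Also $e_t^+=0$ at a minus and $e_t^-=0$ at a plus. We assume nothing about $S_{t+1}$ when $M_t=0$.

The cautious agents obey
$$e_t^m=\sum_{\ell\ge1}q_\ell\, b_{t-\ell}^m,\qquad n_t^m=\sum_{\ell\ge0}\mathbb P(L>\ell)\,b_{t-\ell}^m. \tag{5}$$
Indeed, the cautious agents with a given starting time and record split evenly between the two actions, up to $O(\sqrt N)$. Half of them therefore lose, whichever side wins. Very old lives do not contribute to the limit. At finite $N$ a cautious agent loses with conditional probability at least $1/2$, since it loses for sure when the others are tied and with probability $1/2$ otherwise. Its life is thus stochastically dominated by $L$, which has finite mean. An initial life has mean $O(1+\alpha_0)=o(T_N)$.

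Since $R<1$, the support of $q$ contains two consecutive integers. By (3) and (5), if $e_t^m$ is positive once, it is positive at all large times. By stationarity, $e^m$ is either always positive or identically zero.

The following observation transfers the sign of one round to a later round, even when $M$ vanishes in between.

**Lemma 1.** *Suppose $S_s=-1$ and $e_s^m>0$. Let the rounds in $(s,t]$ consist of $u$ pluses and $v\le D$ minuses. If $u>\alpha_s^++Rv+D$, then $S_{t+1}=-1$.*

Every life in progress in Group $+$ after round $s$ ends by round $t$. No life in Group $-$ begun at or after the close of round $s$ can end by then, as it suffers at most $D$ losses. Summing over the rounds $s,\dots,t$ gives
$$\sum e^+\ge n_s^+=n_{s-1}^++c_s,\qquad \sum e^-\le n_{s-1}^-.$$
The two inequalities hold at finite $N$, and pass to the flow because the condition on $\alpha_s^+$ is strict. Since $M_{s-1}\le0$, Eq. (4) gives $M_t\le(1-\theta)M_{s-1}-\theta c_s<0$. This proves the lemma.

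We next show that extreme agents cannot accumulate wealth.

**Lemma 2.** *Let $H\ge1$ be an integer with $HR<1$ and $D+(H+1)R<H$. In every flow $e_t^m>0$, all runs have length at most $H$, and $\alpha_t^\pm\le HR$.*

We first prove that $\alpha^\pm$ are finite. Let $\bar g^\pm$ be the time averages of the payoffs. For fixed $C\ge1$, the mean increment of $(\alpha_t^\pm-C)_+$ over $T_N$ rounds is at least $-\alpha_0/T_N$. This increment extends to a bounded continuous function of $\alpha_{t-1}^\pm\in[0,\infty]$ and $S_t$, equal to $g_t^\pm$ at infinity. Let $N\to\infty$ and then $C\to\infty$. As the events $\{\alpha^\pm=\infty\}$ are shift invariant, we obtain
$$\mathbb E[\bar g^+;\alpha^+=\infty]+\mathbb E[\bar g^-;\alpha^-=\infty]\ge0. \tag{6}$$
We claim that $\alpha^+<\infty$ implies $\bar g^-<0$. Note that when $\alpha^+$ is finite, pluses must occur, or it would increase forever.

Suppose first that $e^m\equiv0$. By (3) and (5), $n^m=0$ and there are no failures. Since pluses occur, $n^+\ge1/2$. This group never fails and has bounded wealth at time zero, so $\bar g^+\ge0$. Hence $\bar g^-\le R-1<0$.

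Suppose now that $e^m>0$. Minuses also occur, or $n^-$ would increase forever. Consider a plus run of length $\ell$ that starts with $\alpha^+=\alpha$. Lemma 1 gives $\alpha\ge\ell-1-D$. Since $(1-R)(H+1)>D+1$,
$$\ell>H\quad\Longrightarrow\quad\min(\alpha,\ell)>R\ell. \tag{7}$$
Let the preceding minus run have length $j$, so that $\alpha\ge Rj$. Over the two runs, $\alpha^+$ plus the accumulated payoff of Group $-$ changes by
$$Rj-j+R\ell-\min(\alpha,\ell).$$
If $\min(\alpha,\ell)\ge R\ell$, this is at most $R-1$. Otherwise $\ell\le H$ and the minimum equals $\alpha$, so it is at most $HR-1$. Pairs of runs have positive frequency and $\alpha^+$ is stationary, so $\bar g^-<0$, as claimed.

By the claim, its mirror image and $\bar g^++\bar g^-<0$, the total integrand in (6) is negative whenever either $\alpha^\pm$ is infinite. Both are therefore finite, and both $\bar g^\pm$ are negative. This also excludes $e^m\equiv0$, which gave $\bar g^+\ge0$.

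Now put $\Psi=(\alpha^+-HR)_++\alpha^-$ at the start of a plus run, and use the mirror expression at the start of a minus run. A plus run of length $\ell$ starting from $(\alpha^+,\alpha^-)=(\alpha,\beta)$ changes $\Psi$ to
$$\Psi'=(\beta+R\ell-HR)_++(\alpha-\ell)_+.$$
If $\ell\le H$, then $\Psi'\le\beta+(\alpha-1)_+\le\Psi$, strictly when $\alpha>HR$. If $\ell>H$, then (7) gives $\Psi'-\Psi=R\ell-\min(\alpha,\ell)<0$. By stationarity $\Psi$ is constant, so $\ell\le H$ and $\alpha\le HR$ for every run. Since $\alpha^+$ peaks at the starts of plus runs, Lemma 2 follows.

Under the hypotheses of Lemma 2, two successive runs take at most $2H$ rounds and cost every extreme agent at least $1-HR$. Extreme lives therefore have a bounded length, independent of $\mu$. Let $\ell_s^\pm$ be the length of a life begun in Group $\pm$ at time $s$, which is determined by the signs. Then
$$e_t^\pm=\sum_{s:\,s+\ell_s^\pm=t}b_s^\pm,\qquad n_t^\pm=\sum_{s:\,s\le t<s+\ell_s^\pm}b_s^\pm. \tag{8}$$
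Stationarity gives $\mathbb Eb^x=\mathbb Ee^x$, and by (3) these means have a common value $r>0$. Taking means in (5) and (8), we find
$$F=r\tau_m=\frac{\tau_m}{\tau_m+2\tau_e},\qquad \tau_e=\frac{\mathbb E[b_0^+\ell_0^++b_0^-\ell_0^-]}{2r}. \tag{9}$$

From now on we label the pluses consecutively by integers, and likewise the minuses. Let $v(u)$ be the label of the last minus before plus $u$, and $u(v)$ that of the last plus before minus $v$.

**We can now prove Theorem 2(a).** Its hypothesis implies $2KR<1$, and Lemma 2 applies with $H=K$. Suppose $v(u+K)-v(u)\le K-1$. Apply Lemma 1 from minus $v(u)$ to the round just before plus $u+K$. This interval has at least $K$ pluses, and $KR+(K-1)R+D<K$. The next round is then a minus, a contradiction.

So at least $K$ minuses lie between pluses $u$ and $u+K$. There cannot be $K+1$, by the mirror statement. Every extreme life thus has at most $K$ wins before its $K$th loss, and ends at that loss. Hence $\tau_e\le2K$. A cautious life has at least $K$ losses, and more with positive probability, so Wald's identity gives $\tau_m>2K$. By (9), $F\ge\tau_m/(\tau_m+4K)>1/3$.

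**We turn to Theorem 1,** starting with the law of $L$. An agent with $w$ wins fails on reaching $f(w)=\lfloor D+Rw\rfloor+1$ losses. Here $f(0)=1$ and $f(1)=f(2)=f(3)=2$. Thus $q_1=1/2$, $q_2=0$, $q_3=1/8$ and $\tau_m\ge3$. Wald's identity, applied after a first win, gives
$$\tau_m\le1+\frac{D+R+1}{1-R}<\frac3{1-R}.$$

For the other bound, note that $f(w)\le\lceil(w+1)/2\rceil$ for $w\ge2$. So $L$ is at most the time at which the walk $\zeta=1+\text{wins}-2\,\text{losses}$ first reaches $\{0,-1\}$, if a visit after the opening "win, loss" is ignored. With $\gamma=(\sqrt5-1)/2$, the process $(-\gamma)^\zeta$ is a martingale, bounded until absorption. Without the exception, the walk therefore exits at $-1$ with probability $\gamma$, after a mean time $2(1+\gamma)=1+\sqrt5$. Restoring the exception gives
$$\tau_m\le1+\sqrt5+\tfrac14\left[1+\tfrac12(1+\sqrt5)\right]<3.9.$$

We also need the inequality
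$$q_\ell\le(\tfrac12+\mu)q_{\ell-1}+\tfrac74q_{\ell-2}+\tfrac34(1-2\mu)q_{\ell-3}\qquad(\ell\ge4). \tag{10}$$
Put $\epsilon_w=f(w+1)-f(w)\in\{0,1\}$ for $w\ge0$, and $\epsilon_{-1}=0$. Since $R<1/2$, no two consecutive $\epsilon_w$ equal $1$. For $s\ge0$, let $P_w(s)$ count the records with $w$ wins and $f(w)-1-s$ losses along which an agent survives. Then $P_0(s)=\mathbf 1_{s=0}$ and $q_{w+f(w)}=2^{-w-f(w)}P_w(0)$. Deleting the last win and the losses after it shows that
$$P_{w+1}(s)=\sum_{s'\ge(s-\epsilon_w)_+}P_w(s').$$

Let $G_0(s)=(s+1)3^{-s}$ and $G_1(s)=(2s+1)3^{-s}$. The ratio $G_0/G_1$ is decreasing, and
$$\sum_{s'\ge s}G_1(s')=3G_0(s),\qquad \sum_{s'\ge(s-1)_+}G_0(s')=\tfrac94G_1(s).$$
If the ratio of two sequences is nonincreasing, so is the ratio of their tail sums. By induction, $P_w/G_1$ is always nonincreasing, and $P_w/G_0$ is nonincreasing when $\epsilon_{w-1}=0$. Summing over $s$, we see that $P_{w+1}(0)/P_w(0)$ is at most $3$, and at most $9/4$ when $\epsilon_{w-1}=0$.

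Apart from $\ell=1$, the support of $q$ consists of blocks of consecutive integers separated by single gaps. There are three cases for $\ell$ in a block.

- If $\ell$ is first, then $q_\ell\le\frac9{16}q_{\ell-2}$.
- If $\ell$ is second, then $q_\ell\le\frac32q_{\ell-1}\le(\frac12+\mu)q_{\ell-1}+\frac9{16}(1-\mu)q_{\ell-3}$.
- If $\ell$ comes later, then $q_\ell\le\frac98q_{\ell-1}\le\frac{27}{16}q_{\ell-2}$.

Since $\frac9{16}(1-\mu)\le\frac34(1-2\mu)$ for $\mu\le1/5$, this proves (10). Multiply (10) by $b^m_{3-\ell}$, sum over $\ell\ge4$, and add $q_3b_0^m$. Using (5) and $(1-2\mu)e_0^m\le b_0^m$, we get
$$\Sigma:=\sum_{\ell\ge3}q_\ell b^m_{3-\ell}\le\tfrac18b_0^m+(\tfrac12+\mu)e_2^m+\tfrac74(e_1^m-\tfrac12b_0^m)+\tfrac34b_0^m=(\tfrac12+\mu)e_2^m+\tfrac74e_1^m. \tag{11}$$

We now determine the possible sequences of signs. Lemma 2 applies with $H=2$. Suppose rounds $1,\dots,4$ have signs $-++-$. Lives begun in Group $-$ at times $1$ and $2$ survive round $4$, because $R-1\ge-D$. Hence
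$$e_1^-+e_4^-\le n_0^-+\mu e_3^m.$$
After round $2$ nobody in Group $+$ has positive wealth, so the whole group fails in round $3$. Those who joined it at time $1$ also failed in round $2$. Thus
$$e_3^+=n_0^++\mu(e_1^m+e_2^m)-\mu e_2^+,\qquad e_2^+\ge\mu e_1^m.$$
Finally, (3) and (5) give $e_3^m=\frac12[(1-2\mu)e_2^m+\mu e_2^+]+\Sigma$. Substituting in (4),
$$\begin{aligned}M_4&\le(1-\mu)M_0+\mu\left[\mu(e_3^m-e_2^m-e_1^m)-(1-\mu)e_2^+\right]\\&\le(1-\mu)M_0+\mu^2\left[\Sigma-(\tfrac12+\mu)e_2^m-(2-\mu-\tfrac12\mu^2)e_1^m\right].\end{aligned}$$
Here $M_0\le0$, $e_1^m>0$ and $2-\mu-\mu^2/2>7/4$. So $M_4<0$ by (11), and round $5$ is a minus.

A run of length two is therefore followed by another. By stationarity, the signs either alternate forever or repeat $++--$ forever.

In both patterns an extreme life lasts four rounds, except shortly after an agent arrives from Group $m$. A mass $c_t$ of such newcomers enters each extreme group at time $t$. We count the rounds by which their lives fall short of four.

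- In the alternating pattern, the newcomers to one group last one round. The shortfall is $3c_t$.
- In the pattern $++--$, newcomers in the middle of a run last one round in one group and three in the other. The shortfall is $4c_t$.
- At the end of a run in $++--$, the newcomers to one group last one round, and those who stay last one round again. The shortfall is $(6-3\mu)c_t$.

Since $\mathbb Ec_t=\mu r$, it follows that $4-3\mu\le\tau_e\le4-\frac32\mu$. Together with (9) this gives (2). The upper bound in (2) tends to a limit below $1/3$ when $\tau_m<4-3\mu$. This holds if $\mu\le1/30$ or $R\le1/10$, which proves Theorem 1.

**It remains to prove Theorem 2(b).** We compare both lifetimes with
$$\tau^*=2K+1+\frac2{K+3}.$$
Let $J\ge K$ be the number of losses in a cautious life, so that $\tau_m=2\mathbb EJ$. Let $W_k$ be the number of wins before the $k$th loss in fair coin tossing. The window for $D$ gives $\mathbb P(J>K)=\mathbb P(W_K\ge K)=1/2$. For $i\ge1$, the event $J>K+i$ requires $W_{K+i}>K-1+i/R$. Since $\mathbb E(4/3)^{W_k}=(3/2)^k$, Markov's inequality gives
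$$\sum_{i\ge1}\mathbb P(J>K+i)\le\frac43\left(\frac98\right)^K\frac{\rho}{1-\rho},\qquad\rho=\frac32\left(\frac34\right)^{1/R}.$$
For $K\le1/R-3$ and $1/R\ge20$, this is at most $1.42\,(27/32)^{1/R}<R\le1/(K+3)$. Hence $\tau_m<\tau^*$.

For the extreme agents, note that $D>K-1$ and $D+(2K+2)R<K+1$. Lemma 2 applies with $H=K+1$. We claim that
$$v(u+K+1)-v(u)\ge K,\qquad u(v+K+1)-u(v)\ge K. \tag{12}$$
If the first inequality fails, apply Lemma 1 from minus $v(u)$ to the round just before plus $u+K+1$. There are at least $K+1$ pluses and at most $K-1$ minuses, and $(K+1)R+(K-1)R+D<K+1$. This gives a contradiction. The second inequality is the mirror image.

By the second inequality, at most $K+1$ minuses lie between pluses $u$ and $u+K$. At most $K+1$ more precede the next plus. A life begun at plus $u$ therefore ends by its $(K+1)$st loss. It either has exactly $K+1$ losses, or has $K$ losses and at most $K-1$ wins. In the latter case we call it *short*. The same holds in Group $-$.

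Take flows with $\mu\to0$ and $F\to F^*$. We show that $F^*\le\tau_m/(\tau_m+2\tau^*)<1/3$, which proves the theorem.

Put $z_t=M_t/\theta$. By (4), $|z|$ is at most $1$ just before a run begins and does not increase until the last round of that run. So $|z_t|\le1$ at all times, and we can pass to a stationary limit once more. The limit satisfies (8), (12) and the bound on runs. It also satisfies
$$b_t^\pm=e_t^\pm,\qquad n_t^+=n_t^-=a,\qquad z_t-z_{t-1}=e_t^--e_t^+,\qquad S_{t+1}z_t\ge0,$$
where $a$ may be random but is constant in time. Moreover $F^*=\tau_m\mathbb Ee_t^+$ and $F^*+2\mathbb Ea=1$. It is therefore enough to show that the time average of $e^+$ is at most $a/\tau^*$. We may assume $a>0$.

Call the lives begun in one extreme group in one round a *cohort* if their mass is positive. The number of cohorts in progress is finite and cannot increase, so it is constant. Hence cohorts never merge. Each life has $K$ or $K+1$ losses, so they cannot overtake one another either. The cohorts of each group thus fail in a fixed cyclic order.

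Let there be $k$ cohorts in Group $+$, failing at the pluses $\cdots<u_i<u_{i+1}<\cdots$. Let there be $k'$ in Group $-$, failing at the minuses $v_j$. Define increasing sequences $X_i$ and $Y_j$ by letting $X_{i+1}-X_i$ and $Y_{j+1}-Y_j$ be the masses that fail at $u_i$ and $v_j$. With a suitable choice of their origins,
$$z_t=Y_j-X_i,\qquad X_{i+k}=X_i+a,\qquad Y_{j+k'}=Y_j+a, \tag{13}$$
where in the first equation $u_i$ and $v_j$ are the next failures after time $t$.

Suppose first that no $X_i$ equals any $Y_j$. Given $i$, choose $j$ with $Y_j<X_i<Y_{j+1}$. Plus $u_i$ requires $z\ge0$, so it comes after minus $v_j$. Between them $z>0$, so $v(u_i)=v_j$. Likewise $v(u_{i+k})=v_{j+k'}$. The life from $u_i$ to $u_{i+k}$ has $v_{j+k'}-v_j\ge K$ wins, so it is not short. The same is true in Group $-$. Every life then has $K+1$ losses and $K+1$ wins, and the time average of $e^+$ is $a/(2K+2)\le a/\tau^*$.

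Suppose instead that $X_i=Y_j$ for some $i,j$. Follow these two cohorts through their failures $U_\nu=u_{i+\nu k}$ and $V_\nu=v_{j+\nu k'}$. By (13), if plus $U_\nu$ comes first, then $z<0$ and all rounds are minuses until $V_\nu$. The mirror statement holds if $V_\nu$ comes first. Hence one of
$$h_\nu=V_\nu-v(U_\nu),\qquad h'_\nu=U_\nu-u(V_\nu)$$
is zero and the other lies in $[1,K+1]$. The later of the two failures occurs at time $U_\nu+V_\nu$, up to a fixed constant.

In the step from $\nu$ to $\nu+1$, the cohort in Group $+$ has
$$V_{\nu+1}-V_\nu+h_\nu-h_{\nu+1}$$
wins. If its life is short, then $h_{\nu+1}>0$. A short life in Group $-$ would similarly force $h'_{\nu+1}>0$, so the two lives cannot both be short. A short life in Group $+$ therefore has $V_{\nu+1}-V_\nu=K+1$, and
$$h_{\nu+1}\ge h_\nu+2. \tag{14}$$
A step takes $2K+1$ rounds if it contains a short life, and $2K+2$ otherwise.

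A step that is short for Group $+$ cannot be followed by one that is short for Group $-$. Indeed, (14) gives $h_{\nu+1}\ge2$, so the minuses $V_{\nu+1}-1$ and $V_{\nu+1}$ are adjacent rounds. A short life begun at $V_{\nu+1}$ would leave at most $K-1$ pluses between the minuses $V_{\nu+1}-1$ and $V_{\nu+1}+K$. This contradicts (12).

Consecutive short steps are thus short for the same group. By (14) there are at most $(K+1)/2$ of them in a row. At least a fraction $2/(K+3)$ of the steps therefore take $2K+2$ rounds, and a step takes at least $\tau^*$ rounds on average. A mass $a$ of Group $+$ fails between successive $U_\nu$. The time average of $e^+$ is again at most $a/\tau^*$, which completes the proof of Theorem 2.

The scope of these examples is limited in several ways. We have not proved self-segregation for continuous $p$, for $R\ge1/2$, or for a full redraw at every failure (periodic boundaries with $\mu=1/3$). There is thus no conflict with the simulations of Refs. [3,9], which use $R\ge1/2$. Our windows reach arbitrarily large $|d|$, but only with $R|d|<1$. The compactness arguments do not say how large $N$ must be, or how small $\mu$ must be in Theorem 2(b). We do not know whether the number of transitions is bounded at fixed $R$.

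To conclude, a reward smaller than the fine does not force a large population to cluster. In the three-group EMG with occasional switching and reflecting boundaries, every $0<R<1/2$ admits thresholds at which self-segregation persists for all large $N$. For small rewards and rare switching, the two phases alternate arbitrarily many times as the threshold varies. No change of prefactor or exponent can therefore extend Eq. (1) to all rewards, thresholds and switching rules.

---

[1] D. Challet and Y.-C. Zhang, Physica A **246**, 407 (1997).

[2] N. F. Johnson, P. M. Hui, R. Jonson and T. S. Lo, Phys. Rev. Lett. **82**, 3360 (1999).

[3] K. Chen, B.-H. Wang and B. Yuan, "Theory of phase transition in the evolutionary minority game," arXiv:cond-mat/0305673; see also Phys. Rev. E **69**, 025102(R) (2004).

[4] S. Hod and E. Nakar, "Strategy updating rules and strategy distributions in dynamical multiagent systems," arXiv:cond-mat/0302099.

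[5] T. S. Lo, P. M. Hui and N. F. Johnson, Phys. Rev. E **62**, 4393 (2000).

[6] S. Hod and E. Nakar, Phys. Rev. Lett. **88**, 238702 (2002).

[7] E. Nakar and S. Hod, Phys. Rev. E **67**, 016109 (2003).

[8] S. Hod, "Time-dependent random walks and the theory of complex adaptive systems," arXiv:cond-mat/0212055.

[9] K. Chen, B.-H. Wang and B. Yuan, "Theory of the three-group evolutionary minority game," arXiv:cond-mat/0402303.

[10] E. Burgos, H. Ceva and R. P. J. Perazzo, arXiv:cond-mat/0301518.
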